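\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sampling of Planar Curves:\\ A Short Proof by Weighting the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce a short, self-contained proof of the worst-case sampling theorem of Zou, Poddar and Jacob for zero level sets of bivariate trigonometric polynomials. The original proof rests on B\'ezout's inequality, which it quotes. We instead attach one unknown weight to each sample and impose fewer homogeneous linear equations than there are samples. We show that any non-zero solution gives a one-line identity, which forces a function vanishing on the samples to be a multiple of the level set function. The only tool needed beyond linear equations and polynomial arithmetic is unique factorization. The proof covers irreducible curves, their unions, and over-estimated Fourier supports. It also needs fewer samples: for an irreducible curve of bandwidth $k_1\times k_2$, the threshold $(k_1+k_2)^2$ is replaced by $2(k_1-1)(k_2-1)$.
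\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}

Many problems in imaging call for a curve to be reconstructed from an unordered set of its points. Finitely many points can determine the curve only if a model is imposed. One model that accommodates complicated topology describes the curve as the zero level set of a band-limited function $\psi$ \cite{pan,ongie16}. Each sample then gives a linear equation for the Fourier coefficients of $\psi$, and the question is how many samples are needed to rule out spurious solutions.

Zou, Poddar and Jacob \cite{zpj} answered this question in the worst case. They showed that a curve of bandwidth $k_1\times k_2$ is determined once each irreducible component, of bandwidth $k_{1,s}\times k_{2,s}$, carries more than $(k_1+k_2)(k_{1,s}+k_{2,s})$ samples, wherever these are placed. They also described all solutions of the linear equations when the bandwidth is over-estimated. Their derivation is brief because its one difficult step is supplied by B\'ezout's inequality \cite{shaf}. A complete proof along these lines has to include a proof of that inequality.

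The main focus of this paper is a direct proof, in which the sampling condition simply says that a linear system has more unknowns than equations. Suppose that $\mu$ vanishes on many zeros of an irreducible function $\eta$. We restrict both functions to the vertical line through each sample and divide out the root at the sample. We then weight the samples so that the first few moments of these quotients vanish. The weights produce two explicit sums $A$ and $B$ with $\mu A=\eta B$. The degree of $A$ in the vertical variable is too small for it to absorb the factor $\eta$, and so $\eta$ divides $\mu$.

This work has connections with classical elimination theory. Our threshold is the bidegree form of the B\'ezout number \cite{shaf}, so the contribution is the argument and not the bound. A count of the same order appears for band-limited curves in \cite[Lemma 7]{ongie18}. The closest earlier arguments are the proofs of B\'ezout's inequality by resultants \cite{clo,wald} and by dimension counting \cite{fulton,guth}, which we compare with ours in Section \ref{compare}. Deducing a common factor from a relation $\mu A=\eta B$ of low degree is the standard idea behind the Sylvester resultant \cite{clo}. Our difference quotients are the entries of the bivariate B\'ezoutian \cite[Sec.~3]{bmp}. The two quotients at a sample also form a null vector of a Sylvester matrix, and such vectors are studied in numerical rootfinding \cite{nt}. The use of weights with vanishing moments is borrowed from barycentric rational interpolation \cite{bm}. We are not aware of an earlier proof that combines these ideas as we do. The later results of Zou and Jacob \cite{zj} hold in any dimension and use fewer samples, but they are probabilistic and do not give the worst-case theorem.

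\section{Bandlimited Curves}

\subsection{Band-limited level set representation}
\label{model}
A function is band-limited to a rectangle $\Gamma\subset\mathbb Z^2$ of size $l_1\times l_2$ if it has the form
\begin{equation}
\label{trig}
\mu(\mathbf x)=\sum_{\mathbf k\in\Gamma}\mathbf c_{\mathbf k}\exp(j2\pi\mathbf k^T\mathbf x),\qquad \mathbf x\in[0,1)^2,
\end{equation}
with $j=\sqrt{-1}$ and arbitrary complex coefficients. We write $\mathcal C[\mu]$ for its zero level set. Translating $\Gamma$ multiplies $\mu$ by an exponential, which has no zeros. We therefore place the lower left corner of every rectangle at the origin. The substitution
\[
u=\exp(j2\pi x_1),\qquad v=\exp(j2\pi x_2)
\]
is one-to-one on $[0,1)^2$. It identifies the functions \eqref{trig} with the polynomials $\mu(u,v)$ that satisfy $\deg_u\mu\le l_1-1$ and $\deg_v\mu\le l_2-1$.

We say that $\psi\neq0$ has bandwidth $k_1\times k_2$ if this is the size of the smallest rectangle $\Lambda$ containing its Fourier support. With $\Lambda$ placed at the origin, we have $\deg_u\psi=k_1-1$ and $\deg_v\psi=k_2-1$.

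\subsection{Properties of bandlimited curves}

\subsubsection{\underline{Irreducible curves}}
We call $\eta$ and $\mathcal C[\eta]$ irreducible if the polynomial $\eta(u,v)$ is non-constant and is not a product of two non-constant polynomials. We use the standard fact that factorization into irreducibles in $\mathbb C[u,v]$ is unique up to order and scalars \cite{clo}. In particular, an irreducible polynomial that divides a product divides one of the factors.

\subsubsection{\underline{Union of irreducible curves}}
A general curve is the zero level set of a product
\begin{equation}
\label{factors}
\psi=\eta_1\cdots\eta_J,
\end{equation}
where $\eta_s$ is irreducible with bandwidth $k_{1,s}\times k_{2,s}$. Degrees add under multiplication, so
\begin{equation}
\label{add}
\sum_{s=1}^J(k_{1,s}-1)=k_1-1,\qquad \sum_{s=1}^J(k_{2,s}-1)=k_2-1.
\end{equation}
Repeating a factor does not change the curve. We hence assume that no two factors in \eqref{factors} are proportional, as is the case for the minimal polynomials considered in \cite{zpj}. Repeated factors are treated at the end of Section \ref{unknown}. We make no assumption on the smoothness or connectedness of the curves.

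\section{Sampling of band-limited curves}

\subsection{Annihilation relations}
Let $\mathbf X=\{\mathbf x_1,\ldots,\mathbf x_N\}$ consist of $N$ distinct points of $\mathcal C[\psi]$. The feature matrix $\Phi_\Gamma(\mathbf X)$ is the $|\Gamma|\times N$ matrix with entries $\exp(j2\pi\mathbf k^T\mathbf x_i)$, $\mathbf k\in\Gamma$. The function \eqref{trig} vanishes on all the samples exactly when
\begin{equation}
\label{ann}
\mathbf c^T\,\Phi_\Gamma(\mathbf X)=\mathbf 0.
\end{equation}
We denote the space of these annihilating functions by $\mathcal N_\Gamma$. It can be computed from the samples, and the task is to show that it determines the curve.

\subsection{Irreducible band-limited planar curve: sampling theorem}

All the results follow from one lemma.

\begin{lem}
\label{key}
Let $\eta$ be irreducible with bandwidth $k_1\times k_2$, and let $\mu$ be band-limited to a rectangle of size $l_1\times l_2$. If $\eta$ and $\mu$ have $N$ distinct common zeros, where
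\begin{equation}
\label{threshold}
N>(k_1-1)(l_2-1)+(k_2-1)(l_1-1),
\end{equation}
then $\eta$ divides $\mu$.
\end{lem}

We prove the lemma in Appendix \ref{proofkey}. Note that
\[
(k_1-1)(l_2-1)+(k_2-1)(l_1-1)<(k_1+k_2)(l_1+l_2),
\]
and that the right side is the threshold used throughout \cite{zpj}. Propositions \ref{irred}--\ref{rank} below therefore imply Propositions 6--9 of \cite{zpj}, in the same order.

\begin{prop}
\label{irred}
Let $\psi$ be irreducible with bandwidth $k_1\times k_2$. For any
\[
N>2(k_1-1)(k_2-1)
\]
distinct samples of $\mathcal C[\psi]$, the space $\mathcal N_\Lambda$ consists of the scalar multiples of $\psi$. Thus \eqref{ann}, with $\Gamma=\Lambda$, determines the curve uniquely.
\end{prop}

The proof is in Appendix \ref{proofnull}. For bandwidth $3\times3$, any $9$ samples suffice, while the condition in \cite{zpj} asks for more than $36$.

\subsection{Union of irreducible curves: sampling theorem}

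When there are several components, each needs its own share of the samples. Let $N_s$ be the number of samples on $\mathcal C[\eta_s]$. A sample that lies on several components counts for each of them.

\begin{prop}
\label{union}
Let $\psi$ be as in \eqref{factors}, with bandwidth $k_1\times k_2$. If
\begin{equation}
\label{unioncond}
N_s>(k_{1,s}-1)(k_2-1)+(k_{2,s}-1)(k_1-1)
\end{equation}
for $s=1,\ldots,J$, then $\mathcal N_\Lambda$ consists of the scalar multiples of $\psi$, and the curve is uniquely determined. These conditions ask for at most $2(k_1-1)(k_2-1)+J$ samples in total.
\end{prop}

This result is also proved in Appendix \ref{proofnull}. The total is smaller than the bound $(k_1+k_2)(k_1+k_2+2(J-1))$ of \cite{zpj}.

\subsection{Curve recovery with unknown Fourier support}
\label{unknown}

If $\Lambda$ is not known, one forms the feature matrix on a rectangle $\Gamma\supseteq\Lambda$ of size $l_1\times l_2$. Every multiple of $\psi$ that fits in $\Gamma$ is then an annihilating function. With enough samples there are no others.

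\begin{prop}
\label{over}
Let $\psi$ be as in \eqref{factors}, with bandwidth $k_1\times k_2$. If
\begin{equation}
\label{overcond}
N_s>(k_{1,s}-1)(l_2-1)+(k_{2,s}-1)(l_1-1)
\end{equation}
for $s=1,\ldots,J$, then
\begin{equation}
\label{nullspace}
\mathcal N_\Gamma=\{\psi g:\ \deg_u g\le l_1-k_1,\ \deg_v g\le l_2-k_2\},
\end{equation}
where $g$ ranges over polynomials.
\end{prop}

See Appendix \ref{proofnull} for the proof. The description \eqref{nullspace} gives both the rank of the feature matrix and a formula for the curve. Let $|\Gamma:\Lambda|=(l_1-k_1+1)(l_2-k_2+1)$ denote the number of translates of $\Lambda$ contained in $\Gamma$.

\begin{prop}
\label{rank}
For any samples of $\mathcal C[\psi]$,
\begin{equation}
\label{rankbound}
{\rm rank}\,\Phi_\Gamma(\mathbf X)\le|\Gamma|-|\Gamma:\Lambda|.
\end{equation}
If \eqref{overcond} holds for all $s$, then \eqref{rankbound} is an equality. In that case, any basis $\{\mu_n\}$ of $\mathcal N_\Gamma$ has greatest common divisor $\psi$, and the zero set of $\sum_n|\mu_n(\mathbf x)|^2$ is exactly $\mathcal C[\psi]$.
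\end{prop}

We prove this in Appendix \ref{proofrank}.

The last two propositions also cover a level set function $\psi$ that has repeated factors, or whose stated rectangle is not the smallest one. We apply them to the product $\psi_0$ of the distinct factors, taking for $\Gamma$ the rectangle used in the feature matrix. The curve $\mathcal C[\psi]=\mathcal C[\psi_0]$ is then recovered under the same sampling conditions. The annihilating functions are multiples of $\psi_0$, but need not be multiples of $\psi$, as the example $\psi=\eta^2$, $\mu=\eta$ shows.

\section{Comparisons with state of the art}
\label{compare}

The passage from Lemma \ref{key} to the propositions is routine and follows \cite{zpj}. The difference lies in how divisibility is obtained. We therefore compare Appendix \ref{proofkey} with the elementary proofs of B\'ezout's inequality that could complete the argument of \cite{zpj}.

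\subsection{Dimension counting}
The simplest earlier proof known to us estimates the dimension of $\mathbb C[u,v]/(\eta,\mu)$ from both sides \cite{fulton,guth}. The lower bound needs an interpolation result, stating that polynomials of high degree take arbitrary values on the samples. The upper bound truncates at a large auxiliary degree, determines all relations between $\eta$ and $\mu$ up to that degree, and combines the dimensions of four polynomial spaces. The threshold emerges when the auxiliary degree cancels.

Our proof needs no interpolation result, auxiliary degree, quotient space or dimension formula. It writes down a single relation, and the threshold is the number of equations in \eqref{momP} and \eqref{momQ}. Both proofs use unique factorization.

\subsection{Resultants}
The resultant proof \cite{clo,wald} constructs the Sylvester determinant, shows that it is non-zero for coprime polynomials, and bounds its degree. Common zeros that share a coordinate then require a generic change of variables or an estimate of the order of vanishing of the determinant. In this approach, too many samples force the determinant to vanish, which in turn yields a relation $\mu A=\eta B$. We obtain the relation directly from the samples, so the determinant and the results about it are not needed.

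\subsection{Other approaches}
The proof of Hilmar and Smyth \cite{hs} uses the Euclidean algorithm together with intersection multiplicities in the projective plane. Wooley's method \cite{wooley,bsvx} combines an algebraic dependence of high degree with Hensel lifting, and counts non-singular common zeros. These methods give more than the sampling theorem requires: an exact count in the first case, and any number of variables in the second. Our argument gives neither, but it treats tangencies and singular points like any other sample.

\section{Discussion and Conclusion}

We derived the worst-case sampling guarantees for band-limited curves from one underdetermined linear system and one identity. The proof is explicit, since it exhibits the cofactor $\mu/\eta$ as the ratio $B/A$ of two weighted sums over the samples.

The threshold in \eqref{threshold} cannot be lowered in general. Let $a,b,a',b'$ be positive integers with $a$ and $b$ coprime. The irreducible curve of $\eta=u^a-v^b$ is traced once by $(u,v)=(t^b,t^a)$, $|t|=1$. Along it, $\mu=u^{a'}v^{b'}-1$ equals $t^{a'b+ab'}-1$. Hence $\mu$ vanishes at exactly $ab'+a'b$ points of the curve and is not a multiple of $\eta$.

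Our results concern exact samples. They do not address the conditioning of \eqref{ann} or the denoising and segmentation algorithms of \cite{zpj}.

\section{Appendix}

\subsection{Proof of Lemma \ref{key}}
\label{proofkey}
\begin{proof}
Put $(a,b)=(k_1-1,k_2-1)$ and $(a',b')=(l_1-1,l_2-1)$, so that $N>ab'+a'b$. Since $\eta$ is non-constant, we may assume $b\ge1$, exchanging $u$ and $v$ if necessary. Let $(u_i,v_i)$, $i=1,\ldots,N$, be the common zeros. Then
\[
P_i(v)=\frac{\eta(u_i,v)}{v-v_i},\qquad Q_i(v)=\frac{\mu(u_i,v)}{v-v_i}
\]
are polynomials of degree less than $b$ and $b'$, respectively. Equating coefficients of $v$, the conditions
\begin{align}
\sum_i w_i\,u_i^m\,P_i(v)&=0,\qquad 0\le m<a',\label{momP}\\
\sum_i w_i\,u_i^m\,Q_i(v)&=0,\qquad 0\le m<a,\label{momQ}
\end{align}
are $a'b+ab'<N$ homogeneous linear equations for the weights $w_1,\ldots,w_N\in\mathbb C$. Fix a non-zero solution, and define the rational functions
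\[
A=\sum_i\frac{w_iP_i(v)}{u-u_i},\qquad B=\sum_i\frac{w_iQ_i(v)}{u-u_i}.
\]

The quotient $(\mu(u,v)-\mu(t,v))/(u-t)$ is a polynomial in $u,v,t$ whose degree in $t$ is less than $a'$. Hence \eqref{momP} gives
\[
\sum_i w_iP_i(v)\,\frac{\mu(u,v)-\mu(u_i,v)}{u-u_i}=0.
\]
This is the first equality in
\begin{equation}
\label{identity}
\mu A=\sum_i\frac{w_i\,\eta(u_i,v)\,\mu(u_i,v)}{(u-u_i)(v-v_i)}=\eta B.
\end{equation}
The middle term is symmetric in $\eta$ and $\mu$, so the second equality follows from \eqref{momQ} in the same way.

We check that $A\ne0$. Let $\alpha$ be the $u$-coordinate of a sample with non-zero weight. The residue of $A$ at $u=\alpha$ is
\[
\eta(\alpha,v)\sum_{i:\,u_i=\alpha}\frac{w_i}{v-v_i}.
\]
The sum is not identically zero, because the $v_i$ occurring in it are distinct and some weight in it is non-zero. Neither is $\eta(\alpha,v)$, because otherwise $u-\alpha$ would divide $\eta$, which is irreducible and depends on $v$.

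Finally, multiply \eqref{identity} by $D=\prod_i(u-u_i)$ to obtain the polynomial identity $\mu\cdot(DA)=\eta\cdot(DB)$. The polynomial $DA$ is non-zero and has degree less than $b=\deg_v\eta$ in $v$, so $\eta$ does not divide it. Being irreducible, $\eta$ divides $\mu$.
\end{proof}

\subsection{Proof of Propositions \ref{irred}, \ref{union} and \ref{over}}
\label{proofnull}
\begin{proof}
Assume \eqref{overcond} and let $\mu\in\mathcal N_\Gamma$. By Lemma \ref{key}, every $\eta_s$ divides $\mu$. No two of these factors are proportional, so unique factorization gives $\mu=\psi g$. The bounds on $g$ in \eqref{nullspace} hold because degrees add. Conversely, each such product is band-limited to $\Gamma$ and vanishes on the samples. This proves Proposition \ref{over}.

When $\Gamma=\Lambda$, condition \eqref{overcond} becomes \eqref{unioncond} and $g$ is a constant. By \eqref{add}, the right sides of \eqref{unioncond} sum to $2(k_1-1)(k_2-1)$, and each component needs one sample more than its threshold. This proves Proposition \ref{union}. Proposition \ref{irred} is the case $J=1$.
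\end{proof}

\subsection{Proof of Proposition \ref{rank}}
\label{proofrank}
\begin{proof}
The rank equals $|\Gamma|-\dim\mathcal N_\Gamma$. Multiplication by $\psi$ is injective, so the right side of \eqref{nullspace} has dimension $|\Gamma:\Lambda|$. It is always contained in $\mathcal N_\Gamma$, and it equals $\mathcal N_\Gamma$ under \eqref{overcond}. This gives both claims about the rank.

Under \eqref{overcond}, each $\mu_n$ is a multiple of $\psi$, while $\psi$ is a linear combination of the $\mu_n$. Hence their greatest common divisor is $\psi$, and their common zeros are exactly the points of $\mathcal C[\psi]$.
\end{proof}

\end{document}
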